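\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\eps}{\varepsilon}

\title{On the Sample Complexity of Compositional Nonparametric Prediction:\\ A Short Proof by Sorting the Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

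\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Xu, Honorio and Wang for sum-product trees with at most $2k+1$ nodes, $p$ covariates and $q$ basis functions. Once the leaves are sorted by weight, the $j$-th weight is at most $1/j$. The Cauchy--Schwarz inequality and the identity $\prod_{j=1}^m(1+1/j)=m+1$ then control all tree shapes at once. The proof counts neither trees nor monomials, and it needs no sub-Gaussian maximal inequality. It yields the original theorem with smaller constants and without the $\log k!$ term, so that $O(k\log(2pq))$ samples suffice. We also derive the accompanying lower bound, improved by a factor of two, from one application of Jensen's inequality.
\end{abstract}

\section{Introduction}

Many nonparametric predictors are assembled from univariate basis functions by additions and multiplications. Sparse additive models \cite{Ravikumar07} use additions alone, while products of basis functions express interactions. Xu, Honorio and Wang \cite{XHW} represented such a predictor as a binary tree with at most $k$ operations, whose leaf weights have $L_1$-norm at most one. Their main theorem concerns a $1$-Lipschitz loss with values in $[0,1]$. It states that for $k\ge1$, with probability at least $1-\delta$ over $n$ i.i.d.\ samples, the true risk of every such tree exceeds its empirical risk by at most
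\begin{equation}\label{eq:original}
2\sqrt{\frac{k+1}{n}}+\sqrt{\frac{(k+1)\log (pq)+\log(8k\cdot k!)+\log(1/\delta)}{2n}}.
\end{equation}

The proof in \cite{XHW} treats one labeled tree at a time and rests on three inductive lemmas. The first bounds the coefficients obtained when a tree is expanded into monomials. The second shows that there are at most $4k\cdot k!\,(pq)^{k+1}$ labeled trees. The third shows that an expansion has fewer than $1.45^{k+1}$ monomials. This last count enters a sub-Gaussian maximal inequality, as in the analysis of $L_1$-constrained linear prediction \cite{Kakade08}.

We aim to reach eq.~\eqref{eq:original} without this combinatorics. The idea is to record only the signed leaf labels of a tree, listed \emph{from the heaviest leaf to the lightest}, and to forget the shape and the operations. The number of lists is at most $(2pq)^{k+1}$. The order carries enough information about the weights that a second-moment computation handles all trees with the same list.

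This has three consequences. First, both counting lemmas and the maximal inequality are replaced by one telescoping product. From \cite{XHW} we keep the coefficient bound, which we reprove in one sentence, and the textbook passage from Rademacher complexity to generalization. Second, the bound improves: the term $\log k!$ disappears, and the first term is divided by $\sqrt2$. Third, this gain establishes eq.~\eqref{eq:original} for the truncated squared loss as well. That loss is the regression example in \cite{XHW}, although its Lipschitz constant is $\sqrt2$ rather than $1$.

Among later works, the closest concern symbolic regression with more general operations. Nomura et al.\ \cite{Nomura26} count tree structures and apply Dudley's entropy integral to each one, with unspecified absolute constants. Kocabay et al.\ \cite{Kocabay26} apply vector contraction at each level of the tree, which costs a factor exponential in the depth. Neither result gives eq.~\eqref{eq:original}, and we know of no earlier proof of it other than the one in \cite{XHW}.

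Our ingredients are individually classical. The bound $1/j$ on sorted coordinates is routine in sparse approximation \cite{Foucart13}. The second-moment computation is the one used for kernel classes in \cite{Bartlett02}. Here it is in effect applied to the all-subsets kernel \cite{ShaweTaylor04}, with product weights of the kind used in \cite{Sloan98}. What we add is the observation that sorting costs nothing in the union bound and makes this computation uniform over tree shapes.

Section~\ref{sec:trees} describes the model and sorts the leaves. Section~\ref{sec:sufficient} proves the main theorem. For completeness, Section~\ref{sec:necessary} gives a direct proof of the other theorem of \cite{XHW}, a lower bound on the number of samples.

\section{Compositional Trees with Sorted Leaves}\label{sec:trees}

This section recalls the setting of \cite{XHW} and then puts each tree into the form used in our proof.

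\paragraph{The Prediction Problem.}
Let $\D$ be any distribution on $\R^p\times\Y$, where $\Y\subseteq\R$, and let $S=(z_1,\dots,z_n)$, with $z_i=(\x_i,y_i)$, be an i.i.d.\ sample from $\D$. Let $d:\Y\times\R\to[0,1]$ be a loss that is $L$-Lipschitz in its second argument. For a predictor $g:\R^p\to\R$, put $h_g(\x,y)=d(y,g(\x))$. Its true and empirical risks are
\[
\E_\D[h_g]=\E_{z\sim\D}[h_g(z)],\qquad \Eh_S[h_g]=\frac1n\sum_{i=1}^nh_g(z_i).
\]
The classification loss $\min(1,\max(0,1-yy'))$, with $y=\pm1$, has $L=1$. The regression loss $\min(1,(y-y')^2/2)$ has $L=\sqrt2$.

\paragraph{The Weighted Labeled Binary Tree.}
Fix basis functions $\phi_1,\dots,\phi_q:\R\to[-1,1]$. Each internal node of a tree has two children and either adds or multiplies their values. Each leaf has the value $w\,\phi_a(x_b)$, for some $a\le q$, some $b\le p$ and its own weight $w\in\R$. The class $\W_{2k+1}$ consists of the functions computed by trees with at most $2k+1$ nodes, and hence at most $k+1$ leaves, whose weight vector satisfies $\|\w\|_1\le1$.

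\paragraph{Sorting the Leaves.}
Let $\Psi$ be the set of \emph{signed features} $\x\mapsto\pm\phi_a(x_b)$, so that $|\Psi|\le2pq$. Given a tree with $\ell$ leaves, move the sign of each weight into its feature, and number the leaves by decreasing weight, breaking ties arbitrarily. The leaves then have the values $w_1u_1,\dots,w_\ell u_\ell$, where $u_j\in\Psi$ and
\begin{equation}\label{eq:sorted}
w_1\ge\dots\ge w_\ell\ge0,\qquad w_1+\dots+w_\ell\le1.
\end{equation}
Since $jw_j\le w_1+\dots+w_j$, we have
\begin{equation}\label{eq:harmonic}
w_j\le 1/j .
\end{equation}

For a list $\uu=(u_1,\dots,u_m)\in\Psi^m$, let $\T(\uu)$ be the class of functions computed by trees with leaves $w_1u_1,\dots,w_\ell u_\ell$, where $\ell\le m$ and the weights satisfy eq.~\eqref{eq:sorted}. The shape, the operations and the positions of the leaves are arbitrary. Padding short lists in any way, we obtain
\begin{equation}\label{eq:cover}
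\W_{2k+1}=\bigcup_{\uu\in\Psi^{k+1}}\T(\uu).
\end{equation}

For a set $A$ of leaf numbers, write $w_A=\prod_{j\in A}w_j$ and $u_A=\prod_{j\in A}u_j$. As an example, the tree $(0.2\phi_1(x_2)-0.5\phi_2(x_1))*0.3\phi_1(x_2)$ has sorted weights $(0.5,0.3,0.2)$ and list $(-\phi_2(x_1),\phi_1(x_2),\phi_1(x_2))$. It expands as $w_{\{2,3\}}u_{\{2,3\}}+w_{\{1,2\}}u_{\{1,2\}}$. Note that different leaves may carry the same feature. The next lemma records this expansion in general. Its coefficient bound is that of \cite[Lemma~1]{XHW}.

\begin{lemma}\label{lem:expand}
A tree whose leaves $w_1u_1,\dots,w_\ell u_\ell$ satisfy eq.~\eqref{eq:sorted} computes $\sum_{A\in\A}w_Au_A$, where $\A$ is a family of distinct nonempty subsets of $\{1,\dots,\ell\}$ and $\sum_{A\in\A}w_A\le1$.
\end{lemma}

\begin{proof}
Expand from the leaves upward. Leaf $j$ gives the single set $\{j\}$. A sum node joins the families of its two subtrees, and a product node forms all unions of one set from each. No set is repeated, because the two subtrees share no leaf. The coefficient sum of a subtree never exceeds its total leaf weight, because two coefficient sums $a,b\in[0,1]$ combine into either $a+b$ or $ab\le a+b$.
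\end{proof}

\section{Sufficient Number of Samples}\label{sec:sufficient}

We now bound the Rademacher complexity of $\T(\uu)$, and then take a union bound over the lists $\uu$.

\paragraph{Complexity of the Trees with a Given List.}
Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. The empirical Rademacher complexity of a class $\T$ is
\[
\Rad_S(\T)=\E_\sigma\Big[\sup_{g\in\T}\frac1n\sum_{i=1}^n\sigma_ig(\x_i)\Big].
\]

\begin{lemma}\label{lem:rad}
For every $\uu\in\Psi^m$ and every sample $S$, we have $\Rad_S(\T(\uu))\le\sqrt{m/(2n)}$.
\end{lemma}

\begin{proof}
For nonempty $A\subseteq\{1,\dots,m\}$, let $Z_A=\frac1n\sum_{i=1}^n\sigma_iu_A(\x_i)$ and $Z_A^+=\max(Z_A,0)$. The variable $Z_A$ is symmetric with variance at most $1/n$, so $\E_\sigma[(Z_A^+)^2]\le1/(2n)$. For any $g\in\T(\uu)$, Lemma~\ref{lem:expand}, the Cauchy--Schwarz inequality and eq.~\eqref{eq:harmonic} give
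\[
\frac1n\sum_{i=1}^n\sigma_ig(\x_i)
\le\sum_{A\in\A}w_AZ_A^+
\le\Big(\sum_{A\in\A}w_A(Z_A^+)^2\Big)^{1/2}
\le\Big(\sum_{A\ne\emptyset}(Z_A^+)^2\prod_{j\in A}\frac1j\Big)^{1/2}.
\]
The last sum runs over all nonempty subsets of $\{1,\dots,m\}$ and does not depend on $g$. Take the supremum over $g$ and then the expectation. By Jensen's inequality,
\[
\Rad_S(\T(\uu))
\le\Big(\frac1{2n}\sum_{A\ne\emptyset}\prod_{j\in A}\frac1j\Big)^{1/2}
=\Big(\frac1{2n}\Big[\prod_{j=1}^m\frac{j+1}{j}-1\Big]\Big)^{1/2}
=\sqrt{\frac m{2n}}.\qedhere
\]
\end{proof}

\paragraph{Uniform Convergence.}
The main theorem follows from Lemma~\ref{lem:rad} and the standard Rademacher bound for an arbitrary function class, which is recalled as Lemma~\ref{lem:standard} in Appendix~\ref{app:technical}.

\begin{theorem}\label{thm:upper}
Fix $k\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $g\in\W_{2k+1}$ satisfies
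\begin{equation}\label{eq:main}
\E_\D[h_g]\le\Eh_S[h_g]+L\sqrt{\frac{2(k+1)}{n}}+\sqrt{\frac{(k+1)\log(2pq)+\log(1/\delta)}{2n}}.
\end{equation}
In particular, the bound \eqref{eq:original} of \cite[Theorem~1]{XHW} holds for $L=1$, and indeed for every $L\le\sqrt2$.
\end{theorem}

\begin{proof}
Let $\eps$ be the last term of eq.~\eqref{eq:main}, and fix $\uu\in\Psi^{k+1}$. By Lemmas~\ref{lem:rad} and~\ref{lem:standard}, the probability that eq.~\eqref{eq:main} fails for some $g\in\T(\uu)$ is at most $e^{-2n\eps^2}=\delta/(2pq)^{k+1}$. Summing over the at most $(2pq)^{k+1}$ lists in eq.~\eqref{eq:cover} proves the first claim. The second follows from $\sqrt2L\le2$ and $2^{k+1}\le4\cdot k!\le8k\cdot k!$.
\end{proof}

As in \cite[Corollary~1]{XHW}, uniform convergence gives a bound on the excess risk.

\begin{corollary}\label{cor:upper}
Let $\hat g$ and $g^*$ minimize the empirical and the true risk, respectively, over $\W_{2k+1}$, and let $\eps,\delta\in(0,1)$. If
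\[
n\ge\frac{3(k+1)(\log(2pq)+4L^2)+6\log(2/\delta)}{2\eps^2},
\]
then $\E_\D[h_{\hat g}]-\E_\D[h_{g^*}]\le\eps$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} to $\hat g$ and Hoeffding's inequality to $g^*$, each with failure probability $\delta/2$. Since $\Eh_S[h_{\hat g}]\le\Eh_S[h_{g^*}]$, the excess risk is at most
\[
L\sqrt{\frac{2(k+1)}{n}}+\sqrt{\frac{(k+1)\log(2pq)+\log(2/\delta)}{2n}}+\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
This is at most $\eps$, because $(a+b+c)^2\le3(a^2+b^2+c^2)$.
\end{proof}

The following observation is not needed for the results above, but it helps to interpret them.

\begin{remark}\label{rem:free}
With larger constants, the dependence on $k$ can be removed. In Lemma~\ref{lem:expand}, the sets of size $r$ have total coefficient at most $(\sum_jw_j)^r/r!\le1/r!$. The class $\Psi_r$ of products of $r$ signed features is closed under negation and has at most $(2pq)^r$ elements. Massart's lemma \cite[Lemma~26.8]{SSBD} states that a class of $N$ functions bounded by $1$ has complexity at most $\sqrt{2\log (N)/n}$ (see \cite{Kanade14} for the resulting bound on polynomials of fixed degree). Hence
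\[
\Rad_S\Big(\bigcup_{k\ge1}\W_{2k+1}\Big)
\le\sum_{r\ge1}\frac{\Rad_S(\Psi_r)}{r!}
\le\sum_{r\ge1}\frac{\sqrt r}{r!}\sqrt{\frac{2\log(2pq)}n}
\le e\sqrt{\frac{2\log(2pq)}n}.
\]
By Lemma~\ref{lem:standard}, with probability at least $1-\delta$, all trees with $\|\w\|_1\le1$, of any size, have a generalization gap of at most $2eL\sqrt{2\log(2pq)/n}+\sqrt{\log(1/\delta)/(2n)}$.
\end{remark}

\section{Necessary Number of Samples}\label{sec:necessary}

We turn to the lower bound \cite[Theorem~2]{XHW}. Its original proof combines Fano's inequality, the data processing inequality and pairwise Kullback--Leibler divergences. It is quicker to compare each hypothesis with pure noise. The technique is known: what follows is the variational proof of Fano's inequality with a reference distribution, specialized to this model. See \cite{Gerchinovitz} for that form of the inequality and its history.

We use the restricted ensemble of \cite{XHW}. Let $p\ge k+1$ and $\phi_a(x)=\sqrt2\cos(a\pi x)$ for $a=1,\dots,q$. Let $\G_{2k+1}$ consist of the products of at most $k+1$ factors $\phi_a(x_b)$ on distinct covariates, with unit weights. The functions $1,\phi_1,\dots,\phi_q$ are orthonormal under the uniform distribution on $[-1,1]$. These products are therefore orthonormal under the uniform distribution on $[-1,1]^p$. In particular they are distinct, and
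\[
c:=|\G_{2k+1}|\ge q^{k+1}\binom p{k+1}.
\]

The true function $\bar g$ is drawn uniformly from $\G_{2k+1}$. Independently, draw $\x_1,\dots,\x_n$ uniformly from $[-1,1]^p$ and $\epsilon_1,\dots,\epsilon_n$ from $N(0,\sigma_\epsilon^2)$, and set $s_i=\bar g(\x_i)+\epsilon_i$. An estimator sees the pairs $(\x_i,t(s_i))$ for a fixed map $t$, such as the identity or the sign.

\begin{theorem}\label{thm:lower}
If $n\le\sigma_\epsilon^2\big(\log\big(q^{k+1}\binom p{k+1}\big)-2\log2\big)$, then every estimator $\hat g$ satisfies $\P[\hat g\ne\bar g]\ge1/2$.
\end{theorem}

The threshold on $n$ is twice the one in \cite{XHW}.

\begin{proof}
Let $\Q$ be the law of the same experiment with $s_i=\epsilon_i$, and let $I$ be the indicator of $\{\hat g=\bar g\}$. Under $\Q$ the data are independent of $\bar g$, so $\E_\Q[I]\le1/c$. The likelihood ratio $\Lambda=d\P/d\Q$ of $(\bar g,(\x_i,s_i)_{i\le n})$ satisfies
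\[
\log\Lambda=\sum_{i=1}^n\frac{2s_i\bar g(\x_i)-\bar g(\x_i)^2}{2\sigma_\epsilon^2},
\qquad
\E_\P[\log\Lambda]=\sum_{i=1}^n\frac{\E_\P[\bar g(\x_i)^2]}{2\sigma_\epsilon^2}=\frac n{2\sigma_\epsilon^2}.
\]
By Jensen's inequality,
\[
\P[\hat g=\bar g]\log(1+c)-\frac n{2\sigma_\epsilon^2}
=\E_\P\Big[\log\frac{1+cI}{\Lambda}\Big]
\le\log\E_\Q[1+cI]\le\log2.
\]
The hypothesis gives $n/(2\sigma_\epsilon^2)+\log2\le\frac12\log c$, and thus $\P[\hat g=\bar g]\le1/2$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $t$ be the identity and let $n$ be as in Theorem~\ref{thm:lower}. For the loss $(y-y')^2/2$, every estimator with values in $\G_{2k+1}$ has excess risk $1$ with probability at least $1/2$.
\end{corollary}

\begin{proof}
The noise is centered and independent of $\x$, so the excess risk is $\frac12\E_{\x}[(\hat g(\x)-\bar g(\x))^2]$. By orthonormality, this equals $1$ whenever $\hat g\ne\bar g$.
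\end{proof}

\begin{remark}
The ensemble $\G_{2k+1}$ uses unit weights and basis functions of supremum norm $\sqrt2$, so it is not contained in $\W_{2k+1}$. For this reason, the growth in $k$ in Theorem~\ref{thm:lower} does not conflict with Remark~\ref{rem:free}.
\end{remark}

\section{Concluding Remarks}

The tree structure enters our upper bound only through Lemma~\ref{lem:expand}. The same proof therefore applies to any model on $k+1$ weighted features, with $\|\w\|_1\le1$, that expands into distinct multilinear monomials of total absolute coefficient at most one. Directed acyclic graphs, which were suggested as an extension in \cite{XHW}, can reuse a weight and so lose this property. It remains to be seen which normalization of their weights would allow a comparable argument.

\appendix

\section{Technical Lemma}\label{app:technical}

The lemma below is the standard Rademacher bound \cite{Bartlett02,SSBD} and does not involve trees. We include its usual derivation from two published inequalities, both of which are also invoked in \cite{XHW}.
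\begin{itemize}
\item \emph{McDiarmid's inequality} \cite{McDiarmid89}. Suppose that a function $\varphi$ of $n$ independent variables changes by at most $1/n$ when one variable is changed. Then $\P[\varphi>\E\varphi+\eps]\le e^{-2n\eps^2}$ for all $\eps>0$.
\item \emph{The contraction inequality} \cite{Ledoux91}, in the form of \cite[Lemma~26.9]{SSBD}. If $V\subset\R^n$ is bounded and $\psi_1,\dots,\psi_n:\R\to\R$ are $L$-Lipschitz, then $\E_\sigma\sup_{v\in V}\sum_i\sigma_i\psi_i(v_i)\le L\,\E_\sigma\sup_{v\in V}\sum_i\sigma_iv_i$.
\end{itemize}
The loss and the basis functions are assumed measurable. The suprema over trees in this paper are then measurable, since by continuity they can be restricted to rational weights.

\begin{lemma}\label{lem:standard}
Let $\T$ be a fixed class of functions $\R^p\to[-1,1]$ such that $\Rad_S(\T)\le\rho$ for every $S$, and let $\eps>0$. With probability at least $1-e^{-2n\eps^2}$, every $g\in\T$ satisfies
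\[
\E_\D[h_g]\le\Eh_S[h_g]+2L\rho+\eps.
\]
\end{lemma}

\begin{proof}
Let $\varphi(S)=\sup_{g\in\T}(\E_\D[h_g]-\Eh_S[h_g])$. As $h_g$ takes values in $[0,1]$, changing one sample changes $\varphi$ by at most $1/n$. By McDiarmid's inequality, it suffices to show that $\E\varphi\le2L\rho$. Let $(z_1',\dots,z_n')$ be an independent copy of $S$. Exchanging any $z_i$ with $z_i'$ preserves the joint law, so Jensen's inequality gives
\[
\E\varphi
\le\E\sup_{g\in\T}\frac1n\sum_{i=1}^n\sigma_i\big(h_g(z_i')-h_g(z_i)\big)
\le2\,\E\sup_{g\in\T}\frac1n\sum_{i=1}^n\sigma_i\,d(y_i,g(\x_i))
\le2L\rho,
\]
where the last step is the contraction inequality with $\psi_i=d(y_i,\cdot)$.
\end{proof}

\end{document}
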